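# Separating neuronal assembly activity from arbitrary rate fluctuations: the scope and limits of de-Poissonization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Population spike counts can be modelled by a compound Poisson process whose jumps of size $n$ are synchronous events of $n$ neurons. Fluctuating firing rates imitate such events. We study when the two can be told apart from $L$ bin counts if the rates are bounded but have an arbitrary time course. Rate vectors are encoded as polynomials, and the answer depends on the algebra generated by the directions in which they fluctuate. An assembly outside this algebra is detectable at the rate $L^{-1/2}$, in general under a bound on the amplitudes. For an assembly of order $d$ inside the algebra, and fluctuations of highest order $m$, the minimax detection rate is $(\log\log L/\log L)^{d/m-1}$ if $d>m$, whereas for $d\le m$ the assembly can be imitated exactly. We also prove that the count distribution identifies every model with one latent factor, even when the baseline, the direction and the distribution of the fluctuations are all unknown. If all event orders are below $2m$, the time-averaged rates then have $\sqrt L$-consistent, asymptotically normal estimates. Identifiability can fail with two factors, and the rate fails at order $2m$.

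## 1. Introduction

Synchronous firing of groups of neurons is widely taken to be the observable trace of cell assemblies. Ehm, Staude and Rotter [11] showed that it can be inferred from the pooled spike count of a population. If this count is a stationary compound Poisson process, the histogram of $L$ bin counts gives the rate of events of each order up to an error of order $L^{-1/2}$.

They also named a serious obstacle to applications. Firing rates in a behaving animal are not constant, and a bin with an elevated rate produces a large count just as a synchronous event does. This confound is classical (Brody [7]), and it cannot be resolved without assumptions (Amarasingham et al. [2]). Existing remedies restrict either the speed or the distribution of the fluctuations. Jitter methods need slowly varying rates (Amarasingham et al. [3]). The non-stationary version of the cumulant test CuBIC needs a common gain whose distribution lies in a specified family (Staude et al. [19], [20]).

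Here we restrict neither speed nor distribution. Apart from boundedness, we ask only *in which directions* the vector of rates can move.

Suppose that events of order $n$ follow independent Poisson processes with time-dependent intensities $\nu_n(t)$. Let $Z_l$ be the total number of spikes in the $l$-th bin, and let $\lambda_l[n]$ be the integral of $\nu_n$ over this bin. We identify a rate vector with the polynomial

$$\lambda(z)=\sum_{n\ge1}\lambda[n]\,(z^n-1),\qquad |\lambda|=\sum_{n\ge1}|\lambda[n]|.$$

Write $\Pi$ for the real polynomials vanishing at $1$, and $\Pi_+$ for those with $\lambda[n]\ge0$ for all $n\ge1$. The degree of $\lambda\in\Pi_+$ is the highest order of synchrony present. We work under two assumptions.

(A1) $Z_1,\dots,Z_L$ are independent, and $Ez^{Z_l}=\exp\lambda_l(z)$ with $\lambda_l\in\Pi_+$.

(A2) The degrees and norms of the $\lambda_l$ are bounded independently of $l$ and $L$.

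The $\lambda_l$ are non-random. Random rates with any serial dependence are covered by conditioning on them. If $\deg\lambda_l\le D$ and $|\lambda_l|\le\Lambda$, then for $x,J\ge1$

$$Ex^{Z_l}\le \exp(\Lambda x^D),\qquad \Pr(Z_l\ge J)\le e^{\Lambda J}J^{-J/D}. \tag{1.1}$$

The second bound is Markov's inequality with $x=J^{1/D}$.

**Problem:** The counts $Z_1,\dots,Z_L$ are observed, and the time course of the rates is unknown. Which assemblies can be detected, and how weak may they be? When can the average rates $\bar\lambda=L^{-1}\sum_l\lambda_l$ be estimated?

For constant rates this is the decompounding problem (Buchmann and Grübel [8], Coca [9]). It has been extended to other known distributions of the number of events (Bøgsted and Pitts [5], Belomestny et al. [4]), and to a random intensity that is constant along each of many trajectories (Comte et al. [10]). In these works all observations share one jump distribution, whereas ours may change from bin to bin. We know of no earlier detection boundary or identifiability theorem in this setting.

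Several of our tools have precedents. Eliminating incidental parameters by functions of mean zero is the idea of functional differencing (Bonhomme [6]). Lower bounds by moment matching appear in Lepski et al. [16], and powers of $\log L/\log\log L$ are familiar from Poisson demixing (Hengartner [14]). The symmetries at infinity used in Appendix B come from work on the equation $f\circ P=g\circ Q$ (Flatto [12], Lysenko [18]). Our equation has an additional unknown exponential factor.

Section 2 states the detection theorem, and Section 3 constructs the tests that attain it. Section 4 treats fluctuations in one unknown direction and introduces rate estimates, whose asymptotics are given in Section 5. A discussion follows. The lower bounds are proved in Appendix A, and the results of Sections 4 and 5 in Appendix B. Throughout, $c$ and $C$ denote positive constants that depend neither on $L$ nor on the time course.

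## 2. Detecting an assembly — an algebraic criterion

An example shows why detection may be possible at all. Suppose that single spikes and pairs share a gain, so that $\lambda_l=r_lP$ with $P(z)=\omega_1(z-1)+\omega_2(z^2-1)$ and $\omega_1,\omega_2>0$. At $z_0=-\omega_1/(2\omega_2)$ the derivative of $P$ vanishes, and hence so does that of $e^{rP}$. Therefore

$$E\,Z_l\,z_0^{Z_l-1}=0\qquad\text{whatever the gain } r_l .$$

Adding triplets at rate $a>0$ changes this mean to $3az_0^2e^{\lambda_l(z_0)}>0$. The reason is that the functional $\Phi\mapsto\Phi'(z_0)$ annihilates all polynomials in $P$, but not $z^3$.

In general, let $K\subset\Pi_+$ be the set of rate vectors that the background activity can take. We assume that $K$ is compact, convex, of bounded degree, and not a single point. Put

$$V=\operatorname{span}(K-K),\qquad m=\max_{v\in V}\deg v,\qquad \mathcal A=\mathbb R[V].$$

Thus $V$ contains the directions of fluctuation, $m$ is the highest fluctuating order, and $\mathcal A$ is the algebra of polynomials generated by $V$ and the constants.

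An assembly is a non-zero $H\in\Pi_+$, of degree $d$. For instance, $H=z^d-1$ describes events of order exactly $d$. Given an amplitude bound $a^*\in(0,1]$, we test

$$\mathcal H_0:\ \lambda_l\in K\ \text{ for all } l$$

against

$$\mathcal H_1(\epsilon):\ \lambda_l=\kappa_l+a_lH,\qquad \kappa_l\in K,\quad 0\le a_l\le a^*,\quad L^{-1}\textstyle\sum_l a_l\ge\epsilon .$$

Let $\mathcal R_L(\epsilon)$ be the infimum, over all tests, of the sum of the two maximal error probabilities. We call $\epsilon_L$ the *detection rate* if

$$\lim_{C\to\infty}\limsup_{L\to\infty}\mathcal R_L(C\epsilon_L)=0,\qquad \lim_{c\to0}\liminf_{L\to\infty}\mathcal R_L(c\,\epsilon_L)=1 .$$

**Theorem 1.**

(a) *Let $H\notin\mathcal A$, and let some $\kappa\in K$ have $\kappa[1]>0$. There is $\delta=\delta(V,H)>0$ such that the detection rate is $L^{-1/2}$ whenever $a^*\le\delta$ and $\operatorname{diam}K\le\delta$. The condition on the diameter can be dropped if $\dim V=1$. Both conditions can be dropped if $V$ is spanned by polynomials of the form $z^n-1$.*

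(b) *Let $H\in\mathcal A$ and $d>m$. For all $K$ and $a^*$, the detection rate is*

$$\left(\frac{\log\log L}{\log L}\right)^{d/m-1}.$$

(c) *Let $H\in\mathcal A$ and $d\le m$. For all $K$ and $a^*$, there is a fixed $\epsilon>0$ with $\mathcal R_L(\epsilon)\to1$. In fact, there are i.i.d. random rates in $K$, and i.i.d. random rates $\kappa_l+a_lH$ with $Ea_l>0$, under which the counts have exactly the same law.*

Parts (b) and (c) hold however small $K$ is. The following cases illustrate the criterion.

**All orders up to $m$ fluctuate.** Here $\mathcal A=\mathbb R[z]$. Detecting events of order $d>m$ with mean rate $\epsilon$ takes

$$\log L\asymp \epsilon^{-m/(d-m)}\log(1/\epsilon).$$

In particular, *testing pairwise synchrony against triplets has the rate $(\log\log L/\log L)^{1/2}$ if single spikes and pairs fluctuate separately.*

**Selected orders fluctuate.** Let $V$ be spanned by the $z^n-1$ with $n\in\Sigma$. Then $z^d-1\in\mathcal A$ exactly if $d$ is a sum of elements of $\Sigma$, with repetitions allowed. For $\Sigma=\{3,5\}$, order 7 is detectable at rate $L^{-1/2}$, but order 6 only at rate $(\log\log L/\log L)^{1/5}$. For $\Sigma=\{1,5\}$, events of orders 2, 3 and 4 can be imitated exactly by a background that contains none of them.

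**Generic latent factors.** Let $V$ be spanned by $k$ polynomials $P_1,\dots,P_k\in\Pi$ of degree at most $m$, where $m\ge3$.

For $k=1$, case (a) applies unless $H$ is a polynomial in $P_1$.

For $k=2$, almost every $V$ has a basis of degrees $m$ and $m-1$. By the theorem of Abhyankar and Moh [1], two polynomials can generate $\mathbb R[z]$ only if one degree divides the other. Hence $z\notin\mathcal A$, and almost every $H$ of each degree lies outside $\mathcal A$.

For $k\ge3$, almost every $V$ has $\mathcal A=\mathbb R[z]$. Indeed, the divided differences $U\mapsto(U(\alpha)-U(\beta))/(\alpha-\beta)$, read as derivatives for $\alpha=\beta$, form a two-parameter algebraic family of non-zero functionals. The complex $k$-tuples annihilated by one of them therefore lie in an algebraic set of codimension at least $k-2$. For all other tuples, $z\mapsto(P_1(z),\dots,P_k(z))$ is a proper injective immersion of $\mathbb C$. It is thus a closed embedding, which means that $z$ is a polynomial in the $P_i$. Consequently, *three generic factors leave no assembly detectable at a polynomial rate.*

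## 3. Tests

This section proves the upper bounds of Theorem 1.

**3.1. Assemblies outside the algebra.** Fix $P\in V$ of degree $m$. The quotient $\mathcal N=\mathbb R[z]/\mathcal A$ is a finitely generated module over the principal ideal domain $\mathbb R[P]$. It is therefore the direct sum of a free module and a torsion module, and the class of $H$ in it is non-zero. Choose a non-zero $q\in\mathbb R[P]$ that annihilates the torsion and has larger degree than every free coordinate of this class. Then the class is not in $q\mathcal N$, that is,

$$H\notin\mathcal A+q\,\mathbb R[z].$$

Let $\ell$ be a real linear functional that vanishes on $\mathcal A+q\,\mathbb R[z]$ and has $\ell(H)=1$. Since $\ell$ vanishes on the multiples of $q$, it is a finite combination of values and derivatives at the zeros of $q$. It thus extends to entire functions, with $|\ell(\Phi)|\le C\max_{|z|\le R}|\Phi(z)|$ for some $R\ge1$. By continuity, $\ell(e^v)=0$ for all $v\in V$. It follows that

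$$\ell(e^{v+aH})=\int_0^a\ell(He^{v+tH})\,dt\ \ge\ ca \tag{3.1}$$

for $|v|\le\delta$ and $0\le a\le\delta$, with $c=1/2$ if $\delta$ is small enough.

If $\dim V=1$, then $\mathcal N$ is free with basis $z,\dots,z^{m-1}$. We may take $q=P-w$, where $w$ is a real number at which some coordinate of $H$ does not vanish. Then $\ell(e^{rP}\Phi)=e^{rw}\ell(\Phi)$, so (3.1) holds for $v$ in any bounded subset of $V$, with a smaller $c$.

If $V$ is spanned by polynomials $z^n-1$, let $j$ be the least index with $H[j]>0$ and $z^j\notin\mathcal A$. Take for $\ell$ the $j$-th Taylor coefficient at $0$. Then $\ell(e^{v+aH})=aH[j]\,e^{v(0)+aH(0)}$, so (3.1) holds on all bounded sets.

In each case, fix $\kappa_0\in K$ and put $\phi(k)=\ell(z^ke^{-\kappa_0})$. Since $|\phi(k)|\le CR^k$, the variances of the $\phi(Z_l)$ are bounded, by (1.1). Their means are $\ell(e^{\lambda_l-\kappa_0})$. These vanish under $\mathcal H_0$ and average at least $c\epsilon$ under $\mathcal H_1(\epsilon)$. Rejecting when $L^{-1}\sum_l\phi(Z_l)>c\epsilon/2$ gives $\mathcal R_L(\epsilon)\le C/(L\epsilon^2)$, by Chebyshev's inequality.

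**3.2. Assemblies of order $d>m$.** Let $\rho=d/m$ and $\Lambda=\max_{\kappa\in K}|\kappa|$. The polynomial $B=\sum_{n>m}\kappa[n](z^n-1)$ is the same for all $\kappa\in K$. Under both hypotheses $\lambda_l-B\in\Pi_+$, so $e^{\lambda_l-B}$ is the generating function of a random variable $Z_l'$. Write $e^{-B}=\sum_jc_jz^j$ and put

$$J=\left\lfloor\frac{\log L}{3\rho\log\log L}\right\rfloor,\qquad \phi(k)=\sum_{j:\ j+k\ge dJ}c_j .$$

Then $|\phi|\le\sum_j|c_j|<\infty$ and $E\phi(Z_l)=\Pr(Z_l'\ge dJ)$.

Under $\mathcal H_0$, (1.1) bounds this probability by $u=(e^{\Lambda d}J^{-\rho})^J$. Note that $u\ge L^{-1/3}$ for large $L$. Under $\mathcal H_1(\epsilon)$, the event $Z_l'\ge dJ$ occurs if there are $J$ jumps of size $d$. By Jensen's inequality,

$$\frac1L\sum_lE\phi(Z_l)\ \ge\ \frac1L\sum_l e^{-H[d]}\frac{(a_lH[d])^J}{J!}\ \ge\ e^{-H[d]}\left(\frac{\epsilon H[d]}{J}\right)^J .$$

If $\epsilon H[d]\ge2e^{\Lambda d}J^{1-\rho}$, this exceeds $3u$ for large $L$. The test that rejects when $L^{-1}\sum_l\phi(Z_l)>2u$ then has error probabilities at most $C/(Lu^2)\le CL^{-1/3}$.

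## 4. Estimating the rates — one unknown factor

So far the directions of fluctuation were given. We now suppose only that there is a single one:

$$\lambda_l=B+r_lP. \tag{4.1}$$

The baseline $B\in\Pi$, the direction $P\in\Pi$, its degree $m$ and the real numbers $r_l$ are all unknown. This covers a common gain on all rates, the situation singled out in [11, Sect. 7]. It also covers an assembly switching on and off over a steady background. Since $P$ may have coefficients of both signs, it covers activity moving between orders as well.

We normalize (4.1) by $P[m]=1$ and $B[m]=0$, so that $r_l=\lambda_l[m]$. The empirical generating function $\widehat F(z)=L^{-1}\sum_lz^{Z_l}$ has mean

$$F(z)=e^{B(z)}f(P(z)),\qquad f(w)=\int e^{rw}\,G(dr), \tag{4.2}$$

where $G$ is the empirical distribution of the $r_l$. The same formula gives the generating function of a single count when $r$ is random with law $G$.

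**Theorem 2.** *Let two probability measures on $\Pi_+$ each be carried by some compact line segment. If the corresponding mixtures of compound Poisson laws are equal, then the two measures are equal.*

There is no exceptional set and no bound on the degrees. The statement is false for two factors. To see this, let $\psi$ be a smooth probability density with compact support in $\{x_1>2x_2>0\}$, and put

$$\lambda_x=x_1(z-1)+x_2(z-1)^2\in\Pi_+,\qquad \chi=(\partial_1^2+\partial_2)\psi .$$

Integration by parts gives $\int e^{\lambda_x}\chi\,dx=0$ and $\int x_2\,\chi\,dx=-1$. The normalized positive and negative parts of $\chi$ thus yield the same count law but different mean pair rates.

For estimation we fix constants $D,\Lambda,\eta>0$ and make a further assumption.

(A3) Model (4.1) holds with $m\le D$, $\deg B<2m$ and $|\lambda_l|\le\Lambda$, and $G$ has variance at least $\eta^2$.

The condition $\deg B<2m$ is automatic if the highest order present is among those that fluctuate.

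Under (A3), two of the $r_l\in[0,\Lambda]$ differ by at least $2\eta$. Hence $|P|\le\Lambda/\eta$ and $|B|\le\Lambda+\Lambda^2/\eta$. Both are at most $\Lambda_1-1$, where $\Lambda_1=(1+\Lambda)(1+\Lambda/\eta)$. For $1\le n\le D$, let

$$\Theta_n=\{(S,Q)\in\Pi^2:\ \deg Q=n,\ Q[n]=1,\ \deg S<2n,\ S[n]=0,\ |S|,|Q|\le\Lambda_1\}.$$

The true parameter $\theta=(B,P)$ is a relative interior point of $\Theta_m$.

Choose $R>1$ such that all these $Q$ satisfy $|Q(z)|\ge2$ for $|z|\ge R$. Let $\mathcal X$ be the Hilbert space of real power series $\Phi=\sum_k\Phi_kz^k$ with $\|\Phi\|^2=\sum_k\Phi_k^2R^{2k}<\infty$. Let $\mathcal G$ be the weakly compact set of laws on $[0,\Lambda]$ with variance at least $\eta^2$. The functions (4.2) with $(\theta,G)\in\Theta_n\times\mathcal G$ form a compact set $\mathcal F_n\subset\mathcal X$, since they depend continuously on $(\theta,G)$.

Our estimates rest on the fact that *$e^{-B}F$ takes the same value at all solutions of $P(z)=w$, whatever $G$ is.* For $\vartheta=(S,Q)\in\Theta_n$ and $|w|\le1$, define

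$$M_j(\Phi,\vartheta;w)=\frac1{2\pi i}\int_{|z|=R}\frac{z^je^{-S(z)}\Phi(z)}{Q(z)-w}\,dz. \tag{4.3}$$

If $\Phi=e^Sg(Q)$ with $g$ entire, then $(g(Q)-g(w))/(Q-w)$ is entire in $z$, and Cauchy's theorem gives

$$M_j=0\quad(0\le j\le n-2),\qquad M_{n-1}=g(w). \tag{4.4}$$

Regard $M(\Phi,\vartheta)=(M_0,\dots,M_{n-2})$ as an element of $L^2([0,1];\mathbb R^{n-1})$, and put

$$T(\Phi,\vartheta)=S+Q\cdot\partial_wM_{n-1}(\Phi,\vartheta;0).$$

By (4.4), $M(F,\theta)=0$ and $T(F,\theta)=B+f'(0)P=\bar\lambda$. This leads to the estimates

$$\widehat m=\operatorname*{arg\,min}_{n\le D}\operatorname{dist}(\widehat F,\mathcal F_n),\qquad \widehat\theta=(\widehat B,\widehat P)=\operatorname*{arg\,min}_{\vartheta\in\Theta_{\widehat m}}\|M(\widehat F,\vartheta)\|,\qquad \widehat\lambda=T(\widehat F,\widehat\theta),$$

with measurable choices of the minimizers. The middle step is a generalized method of moments (Hansen [13]). It is void if $\widehat m=1$, since $\Theta_1$ is a single point. No logarithm of $\widehat F$ is taken, so the winding number problem of [11] does not arise.

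## 5. Asymptotics

Identify elements of $\Pi$ of degree below $2m$ with column vectors in $\mathbb R^{2m-1}$. Let $\dot M$ and $\dot T$ be the derivatives of $M$ and $T$ with respect to $\vartheta$ at $(F,\theta)$. Linearizing the estimates gives $\widehat\lambda-\bar\lambda\approx I(\widehat F-F)$, where

$$I(\Phi)=P\cdot\partial_wM_{m-1}(\Phi,\theta;0)-\dot T(\dot M^*\dot M)^{-1}\dot M^*M(\Phi,\theta). \tag{5.1}$$

By (4.4), $E\,I(z^{Z_l})=r_lP$. The covariance matrix of $\sqrt L\,I(\widehat F-F)$ is therefore

$$\Omega=L^{-1}\sum_lE\,I(z^{Z_l})I(z^{Z_l})^\top-f''(0)\,PP^\top .$$

With $\widehat I$ denoting (5.1) evaluated at $(\widehat F,\widehat\theta)$, we estimate it by

$$\widehat\Omega=L^{-1}\sum_l\widehat I(z^{Z_l})\widehat I(z^{Z_l})^\top-\partial_w^2M_{\widehat m-1}(\widehat F,\widehat\theta;0)\,\widehat P\widehat P^\top .$$

**Theorem 3.** *There is $C=C(D,\Lambda,\eta)$ such that, under (A1) and (A3),*

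$$\Pr(\widehat m\ne m)\le C/L,\qquad E|\widehat\lambda-\bar\lambda|^2\le C/L. \tag{5.2}$$

*Along any sequence of such models with $L\to\infty$, $m$ fixed and $\bar\lambda[1]\ge\eta$, the vector $\sqrt L\,\widehat\Omega^{-1/2}(\widehat\lambda-\bar\lambda)$ is defined with probability tending to one and is asymptotically standard normal in $\mathbb R^{2m-1}$.*

Thus *Wald tests and confidence regions for the average rates and their tail sums are asymptotically valid, uniformly over all time courses allowed by (A3) with $\bar\lambda[1]\ge\eta$.*

The bound $\deg B<2m$ is sharp. If $\deg B=2m$ is admitted, then in general no estimate has error $o(\log\log L/\log L)$ uniformly over the model; see Section A.3.

## 6. Discussion

Whether rate fluctuations can be separated from synchrony in a population count depends on their directions. A single latent factor can be eliminated even when it is unknown and changes from bin to bin. With three generic factors, or with separate fluctuations of all lower orders, no procedure achieves a polynomial detection rate. In those cases, evidence for weak higher-order synchrony from samples of realistic size must rest on further information, such as slowness of the rates or the identity of the neurons.

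The results have limitations. Theorem 1(a) does not classify large fluctuations in a general space $V$, where the sign in (3.1) may change. The lower bounds in (b) and (c) use an assembly that is active in a fixed fraction of the bins, and a perfectly steady assembly may be easier to detect. Theorem 3 gives the parametric rate, but we do not claim efficiency. Its constants come from compactness, and they can be large, because generating functions are evaluated outside the unit disc. Finite-sample behavior and spike jitter remain to be studied.

## Appendix A: Lower bounds

**A.1. The parametric bound.** Take $\kappa\in K$ with $\kappa[1]>0$. Let $p$ and $q$ be the count laws for $\kappa$ and $\kappa+\epsilon H$. Put $t=\epsilon|H|\le1$, and let $h$ be the law with weights $H[n]/|H|$.

Replacing the Poisson number of assembly events by a Bernoulli variable shows that $q$ is within $t^2$ of $q'=(1-t)p+t\,p*h$ in total variation. Let $p_1$ be the Poisson law with mean $\kappa[1]$, which is a convolution factor of $p$. Since convolution cannot increase the $\chi^2$-divergence,

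$$\chi^2(q',p)=t^2\chi^2(p*h,p)\le t^2\chi^2(p_1*h,p_1)\le Ct^2 .$$

The last divergence is finite because $(p_1*h)(k)/p_1(k)$ is a polynomial in $k$. The $L$-fold products of $p$ and $q$ are therefore within $Lt^2+(e^{CLt^2}-1)^{1/2}$ in total variation. For $\epsilon=cL^{-1/2}$ this tends to zero with $c$, uniformly in $L$. Together with Section 3.1, this proves Theorem 1(a).

**A.2. Imitating an assembly.** Parts (b) and (c) rest on the following lemma, which is proved below. For a signed measure, $\|\cdot\|$ denotes the total variation norm.

**Lemma A.** *Let $H\in\mathcal A$. There are constants $c,C>0$ with the following property. If $d>m$, let $J\ge1$ be any integer and $a=cJ^{1-d/m}$. If $d\le m$, let $J=\infty$ and $a=c$. Then $a\le a^*$, and there exist a probability measure $\mu$ and a signed measure $\sigma$ on $K$, with $\|\sigma\|\le C$, such that*

$$\int e^{\kappa(z)+aH(z)}\mu(d\kappa)=\int e^{\kappa(z)}\sigma(d\kappa)+O(z^{J+1})\qquad(z\to0). \tag{A.1}$$

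*For $J=\infty$ the remainder is identically zero.*

Write $\sigma=\sigma^+-\sigma^-$ and move $\sigma^-$ to the left side of (A.1). This defines two positive measures on pairs $(\kappa,a')$:

$$\mu_0=\sigma^+\otimes\delta_0,\qquad \mu_1=\mu\otimes\delta_a+\sigma^-\otimes\delta_0 .$$

Let $q_0,q_1$ be the corresponding mixtures of the count laws for $\kappa+a'H$. By (A.1) they agree on $\{0,\dots,J\}$. If $d\le m$, they are equal.

If $d>m$, let $D$ bound all degrees involved and take $J=\lceil2D\log L/\log\log L\rceil$. Then (1.1) gives $\|q_0-q_1\|\le L^{-2+o(1)}$. Since $q_1$ has mass at least one, the same bound holds after both measures are normalized.

Now draw the pairs $(\kappa_l,a_l)$ independently from the normalized $\mu_0$, or from the normalized $\mu_1$. The two resulting laws of $(Z_1,\dots,Z_L)$ differ by $o(1)$ in total variation, and they coincide if $d\le m$. In the first case $\mathcal H_0$ holds. In the second, each $a_l$ equals $a$ with probability at least $1/(1+C)$. So $\mathcal H_1(\epsilon)$ holds with probability tending to one for $\epsilon=a/(2+2C)$. Hence $\mathcal R_L(\epsilon)\to1$. This proves (c) and, together with Section 3.2, part (b).

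*Proof of Lemma A.* Take a basis of $V$ whose first element has degree $m$. Subtract constants to obtain $P=P_1,P_2,\dots,P_k$ with $P_i(0)=0$. These polynomials generate $\mathcal A$. Fix $\kappa_0$ in the relative interior of $K$, and scale the basis so that

$$\kappa_x=\kappa_0+\sum_ix_i\,(P_i-P_i(1))\in K\qquad\text{for all }x\in[-3,3]^k .$$

If $d>m$, put $c_0=0$ and $\rho=d/m>1$. If $d\le m$, choose $c_0$ with $\deg(H-c_0P)<m$, and put $\rho=1-1/(2m)<1$. In both cases $\widetilde H=H-c_0P$ belongs to $\mathcal A$ and satisfies

$$|\widetilde H(z)|\le C(1+|P(z)|^\rho)\qquad(z\in\mathbb C). \tag{A.2}$$

*Step 1: expansion in $P$.* Consider the residue classes modulo $m$ that occur among the degrees of non-zero elements of $\mathcal A$. In each, choose a monic $b_i\in\mathcal A$ of least degree $n_i$. By induction on the degree, every $U\in\mathcal A$ can be written as $U=\sum_ib_i\,U_i(P)$ with real polynomials $U_i$.

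Let $\zeta=e^{2\pi i/m}$. As $|w|\to\infty$, the solutions of $P(z)=w$ are $z_j=t\zeta^j(1+o(1))$, where $t^m=w/P[m]$. The matrix $(b_i(z_j)t^{-n_i})_{j,i}$ therefore tends to $(\zeta^{jn_i})_{j,i}$, whose columns are orthogonal. So there are $w_0$ and $C$, independent of $U$, such that

$$|U_i(w)|\le C\max_j|U(z_j)|\qquad(|w|\ge w_0).$$

Apply this to $U=\widetilde H^{\,n}$. By (A.2), and by the maximum principle for $|w|<w_0$, we get $|U_i(w)|\le C^{n+1}(1+|w|^\rho)^n$ for all $w$. Summing the exponential series gives, for $0<a\le1$,

$$e^{a\widetilde H}=\sum_ib_i\,g_i(P),\qquad |g_i(w)|\le C_1\exp(C_1a|w|^\rho). \tag{A.3}$$

Here $g_i(w)=\sum_ng_{i,n}w^n$ is entire with real coefficients, and $C_1$ does not depend on $a$. Cauchy's inequality on the circle $|w|=(n/a)^{1/\rho}$ yields $|g_{i,n}|\le C_1e^{C_1n}(a/n)^{n/\rho}$ for $n\ge1$. With $t_j=2e^{C_1}(a/j)^{1/\rho}$ it follows that

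$$|g_{i,n}|\le C_1\,2^{-n}\,t_1\cdots t_n\qquad(n\ge0). \tag{A.4}$$

*Step 2: realizing the $g_i$ by measures.* If $\rho>1$, then $\sum_{j\le J}t_j\le Ca^{1/\rho}J^{1-1/\rho}$. If $\rho<1$, then $\sum_{j<\infty}t_j\le Ca^{1/\rho}$. For $a$ as in the lemma and $c$ small, we thus have $\sum_{j\le J}t_j\le1$, as well as $a\le a^*$ and $a|c_0|\le1$.

As in the standard construction of cut-off functions (Hörmander [15, Sect. 1.3]), let $\gamma$ be the convolution of the uniform laws on $[-t_j,t_j]$, $j\le J$. It is carried by $[-1,1]$, and its transform is

$$\widehat\gamma(w)=\int e^{xw}\gamma(dx)=\prod_{j\le J}\frac{\sinh(t_jw)}{t_jw}.$$

For finite $n\le J$, replace the first $n$ convolution factors by $(\delta_{t_j}-\delta_{-t_j})/(2t_j)$. This gives a signed measure $\gamma_n$ on $[-1,1]$ with transform $w^n\widehat\gamma(w)$ and norm at most $(t_1\cdots t_n)^{-1}$. By (A.4), the measure $\sigma_i=\sum_{n\le J}g_{i,n}\gamma_n$ satisfies

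$$\|\sigma_i\|\le2C_1,\qquad \widehat\sigma_i(w)=g_i(w)\widehat\gamma(w)+O(w^{J+1}), \tag{A.5}$$

with no remainder if $J=\infty$.

*Step 3: realizing the $b_i$.* For a measure $\tau$ on $\mathbb R^k$, write $\tau^\#(z)=\int\exp(\sum_jx_jP_j(z))\,\tau(dx)$. Let $\psi$ be a fixed smooth probability density supported in $[-1,1]^k$. Since $b_i\in\mathcal A$, we have $b_i=\beta_i(P_1,\dots,P_k)$ for some real polynomial $\beta_i$. Integration by parts gives $(\beta_i(-\partial)\psi)^\#=b_i\psi^\#$.

Place the one-dimensional measures on the first coordinate axis, and put

$$\mu'=\psi*\gamma,\qquad \sigma'=\delta_{ac_0}*\sum_i(\beta_i(-\partial)\psi)*\sigma_i .$$

Both are carried by $[-3,3]^k$. The first is a probability measure, and $\|\sigma'\|$ is bounded independently of $a$ and $J$. From (A.3), (A.5) and $P(0)=0$ we obtain

$$e^{aH}\mu'^{\#}=\sigma'^{\#}+O(z^{J+1}).$$

Multiply this by $e^{\kappa_0}$. We have $\exp(\kappa_0+\sum_jx_jP_j)=\omega(x)e^{\kappa_x}$, where $\omega(x)=\exp\sum_jx_jP_j(1)$ is bounded away from $0$ and $\infty$ on the cube. Divide $\omega\mu'$ and $\omega\sigma'$ by $\int\omega\,d\mu'$ and take their images under $x\mapsto\kappa_x$. These are the required measures $\mu$ and $\sigma$. ∎

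**A.3. Sharpness of the degree condition in (A3).** We use Gaussian quadrature, as Wu and Yang [21] do for normal mixtures. Let $\xi$ follow the $J$-point Gauss–Hermite rule. Its moments up to order $2J-1$ are those of the standard normal law, and $|\xi|\le2\sqrt J$. For $\epsilon=1/(8J)$, the variable $s=\sqrt{2\epsilon}\,\xi$ satisfies $|s|\le1$ and

$$Ee^{sz^m}=\exp(\epsilon z^{2m})+O(z^{2J}).$$

Let $\lambda_l=r_l(z^m-1)$, with $r_l$ alternating between $1$ and $5$. Compare the two one-factor models

$$\lambda_l+\epsilon(z^{2m}-1)\qquad\text{and}\qquad\lambda_l+s_l(z^m-1),$$

where the $s_l$ are i.i.d. with the law of $s$ reweighted by $e^s$. Both meet the norm and variance conditions of (A3), for fixed $\Lambda$ and $\eta$. In each bin, their count laws are proportional on $\{0,\dots,2J-1\}$. With $J$ as in Section A.2 for $D=2m$, (1.1) shows that the joint laws differ by $o(1)$ in total variation. But their mean rates of order $2m$ differ by $\epsilon\asymp\log\log L/\log L$.

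## Appendix B: Identifiability and validity of the asymptotics

**B.1. Symmetries at infinity.** For a monic polynomial $Q$ of degree $m$, the function $Q^{1/m}=z+O(1)$ is a conformal coordinate near $\infty$. Let $s_Q$ be the rotation by $\zeta=e^{2\pi i/m}$ in this coordinate. Then $Q\circ s_Q=Q$ and $s_Q(z)=\zeta z+O(1)$, and the $m$-th iterate of $s_Q$ is the identity. For a real polynomial $W$ and real $Q$,

$$e^{W\circ s_Q}=e^W\text{ near }\infty\quad\Longrightarrow\quad W\in\mathbb R[Q]. \tag{B.1}$$

Indeed, $W\circ s_Q-W$ is constant, and summing over an orbit shows that the constant is zero. Comparing leading terms shows that $m$ divides $\deg W$. Now subtract a multiple of a power of $Q$ and use induction.

Let $f(w)=\int e^{rw}G(dr)$, where $G$ is a compactly supported law that is not a point mass. Let $2\pi c_f>0$ be the length of the convex hull of its support. The function $f$ has exponential type and is bounded on the imaginary axis. The theorem of Cartwright and Levinson (Levin [17, Lecture 17]) therefore gives the following, with zeros counted by multiplicity. *For each $\alpha\in(0,\pi/2)$, each of the two sectors $\{|w|\le t,\ |\arg w\mp\pi/2|<\alpha\}$ contains $c_ft+o(t)$ zeros of $f$, and the rest of the disc $|w|\le t$ contains $o(t)$ zeros.*

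Let $P$ be monic of degree $m$. Each large zero $w$ of $f$ gives $m$ zeros of $f\circ P$, asymptotic to the $m$-th roots of $w$. Hence

$$f\circ P\ \text{ has }\ (2mc_f+o(1))\,t^m\ \text{ zeros in }|z|\le t. \tag{B.2}$$

Moreover, the measures $N_t=t^{-m}\sum_{f(P(z))=0}\delta_{z/t}$ converge vaguely on $\mathbb C\setminus\{0\}$ to a measure $N$ carried by the $2m$ rays $\Re z^m=0$. On each ray, the segment $x_1\le|z|\le x_2$ has mass $c_f(x_2^m-x_1^m)$.

**Lemma B.** *Let $f$ be as above, and let $P,Q\in\Pi$ be monic of degree $m$. If $s_Q$ preserves the zeros of $f\circ P$ near $\infty$, with multiplicities, then $Q=P$.*

*Proof.* Suppose not. Since $Q-P$ vanishes at $1$, it has a leading term $b_0z^j$ with $1\le j<m$. Put $k=m-j$. The map $\tau=s_P^{-1}\circ s_Q$ and its inverse preserve the zeros of $f\circ P$ near $\infty$. We have $\tau(z)=z+O(1)$ and

$$P(\tau z)-P(z)=(Q-P)(z)-(Q-P)(s_Qz)=b_0(1-\zeta^j)z^j+O(z^{j-1}).$$

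The left side equals $(\tau z-z)\,mz^{m-1}(1+O(1/z))$. It follows that

$$\tau^{\pm1}(z)=z+O(z^{1-k}),\qquad \big(\tau^{\pm1}(z)\big)^k=z^k\pm b+O(1/z),$$

where $b=kb_0(1-\zeta^j)/m\ne0$.

Fix a small real $\delta\ne0$, of either sign, and let $\tau_t$ be the $\lfloor\delta t^k\rfloor$-th iterate of $\tau$. For $1/2\le|z|\le3$, the orbit leading from $tz$ to $\tau_t(tz)$ stays within $O(|\delta|t)$ of its starting point. The errors $O(1/t)$ in its $k$-th powers add up to $o(t^k)$. Hence, uniformly on this annulus,

$$t^{-1}\tau_t(tz)\ \to\ \varphi(z)=z\,(1+b\delta z^{-k})^{1/k}\qquad(t\to\infty),$$

with the principal root.

Let $Y=\{xe^{i\alpha}:1\le x\le2\}$ be a segment of one of the rays. If $Y'$ is a compact neighborhood of $\varphi(Y)$ avoiding $0$, then $z\mapsto t^{-1}\tau_t(tz)$ maps a fixed open neighborhood $O$ of $Y$ into $Y'$ for all large $t$. Since $\tau_t$ is injective and preserves zeros,

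$$N(Y)\le\liminf_t N_t(O)\le\limsup_t N_t(Y')\le N(Y').$$

Shrinking $Y'$ gives $N(\varphi(Y))\ge N(Y)>0$.

In particular $\varphi(Y)$ meets one of the rays. As $\delta$ is small, this is the ray containing $Y$, which forces $b'=be^{-ik\alpha}$ to be real. Then $\varphi(Y)$ is a segment of that ray, with mass

$$c_f\left[(2^k+b'\delta)^{m/k}-(1+b'\delta)^{m/k}\right].$$

Choose the sign of $\delta$ so that $b'\delta<0$. Since $m/k>1$, strict convexity makes this mass smaller than $c_f(2^m-1)=N(Y)$. This is a contradiction. ∎

**B.2. Proof of Theorem 2.** Write the common generating function as $F=e^Bf(P)=e^Sg(Q)$. Here $P,Q\in\Pi$ are monic, $B,S\in\Pi$, and $f,g$ are the transforms of compactly supported laws.

By (B.2), $F$ is zero-free exactly if the mixing measure is a point mass. In that case both measures are the point mass at the unique $\lambda\in\Pi$ with $F=e^\lambda$.

Otherwise (B.2) gives $\deg P=\deg Q$. The zeros of $F$ are those of $g\circ Q$, so they are preserved by $s_Q$. Lemma B gives $P=Q$. Now $e^{B-S}$ is invariant under $s_P$, and by (B.1) we have $B-S=A(P)$ for a real polynomial $A$ with $A(0)=0$. Thus $g=e^Af$. Both $f$ and $g$ have order at most one, so Hadamard's factorization theorem gives $A(w)=bw$ for some real $b$.

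The law belonging to $g$ is therefore the law belonging to $f$ shifted by $b$, while $S=B-bP$. The two measures on $\Pi_+$ coincide. ∎

**B.3. Proof of Theorem 3.** The operators $\Phi\mapsto M(\Phi,\vartheta)$, and the $w$-derivatives of $M_{n-1}$ at $0$, are bounded and linear on $\mathcal X$. They are smooth in $\vartheta$ in operator norm, by (4.3). All constants below are uniform over $(\theta,G)\in\Theta_m\times\mathcal G$.

*Step 1: the meaning of $M=0$.* Let $\Phi$ be entire, $\vartheta=(S,Q)\in\Theta_m$ and $\Psi=e^{-S}\Phi$. Enlarging the contour continues $M_j$ to an entire function of $w$. If $w$ is not a critical value of $Q$, then

$$M_j=\sum_{Q(\alpha)=w}\frac{\alpha^j\,\Psi(\alpha)}{Q'(\alpha)} .$$

The Vandermonde matrix $(\alpha^j)_{0\le j\le m-2}$ has a one-dimensional kernel, which by (4.4) is spanned by $(1/Q'(\alpha))_\alpha$. So if $M(\Phi,\vartheta)=0$, then $\Psi$ is constant on the solutions of $Q(\alpha)=w$. In particular, $\Psi\circ s_Q=\Psi$.

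*Step 2: uniqueness.* Suppose that $M(F,\vartheta)=0$ for some $\vartheta=(S,Q)\in\Theta_m$. By Step 1, $s_Q$ preserves the zeros of $F$, so $Q=P$ by Lemma B. Then (B.1) gives $B-S\in\mathbb R[P]$. This polynomial has degree below $2m$, vanishes at $1$ and has no term $z^m$. It is therefore zero, and $\vartheta=\theta$.

*Step 3: injectivity of $\dot M$.* A tangent vector of $\Theta_m$ is a pair $(W,U)\in\Pi^2$ with $\deg W<2m$, $W[m]=0$ and $\deg U<m$. Differentiating the identity $M(e^Sf(Q),(S,Q))=0$ gives

$$\dot M(W,U)=-M\big(e^B[Wf(P)+Uf'(P)],\,\theta\big).$$

If this vanishes, then by Step 1

$$(W\circ s_P-W)\,f(P)+(U\circ s_P-U)\,f'(P)=0\qquad\text{near }\infty .$$

Suppose that $U\neq0$. Then $1\le\deg U<m$, so $U\circ s_P-U$ has no zeros near $\infty$. It follows that $f'/f$ has no poles near $\infty$, contradicting (B.2). Hence $U=0$. Then $W$ is invariant under $s_P$, and $W=0$ as in Step 2.

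By compactness, $\dot M$ is injective uniformly in $(\theta,G)$. Using Taylor's formula near $\theta$, and Step 2 with compactness away from $\theta$, we obtain

$$\|M(F,\vartheta)\|\ge c\,|\vartheta-\theta|\qquad(\vartheta\in\Theta_m). \tag{B.3}$$

*Step 4: the risk bound.* Put $\Delta=\|\widehat F-F\|$. The independent summands $z^{Z_l}$ have norms $R^{Z_l}$, whose moments of each order are bounded by (1.1). Hence $E\Delta^2\le C/L$.

By (B.2) the compact sets $\mathcal F_1,\dots,\mathcal F_D$ are disjoint. So there is $c_1\in(0,1)$ such that $\widehat m=m$ whenever $\Delta\le c_1$, and $\Pr(\Delta>c_1)\le C/L$. On the event $\Delta\le c_1$, (B.3) and the definition of $\widehat\theta$ give

$$c\,|\widehat\theta-\theta|\le\|M(\widehat F,\widehat\theta)\|+C\Delta\le\|M(\widehat F,\theta)\|+C\Delta\le2C\Delta .$$

It follows that $|\widehat\lambda-\bar\lambda|\le C\Delta$ on this event. Outside it, $|\widehat\lambda-\bar\lambda|\le C(1+\Delta)$, which is again at most a constant times $\Delta$. This proves (5.2).

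*Step 5: asymptotic normality.* For small $\Delta$, the minimizer $\widehat\theta$ is a relative interior point of $\Theta_m$. Therefore $M(\widehat F,\widehat\theta)$ is annihilated by the adjoint of $\partial_\vartheta M(\widehat F,\widehat\theta)=\dot M+O(\Delta)$. Also,

$$M(\widehat F,\widehat\theta)=M(\widehat F-F,\theta)+\dot M(\widehat\theta-\theta)+O(\Delta^2).$$

Solving for $\widehat\theta-\theta$ and expanding $T$ gives

$$\widehat\lambda-\bar\lambda=I(\widehat F-F)+O(\Delta^2).$$

It suffices to consider subsequences along which $(\theta,G)$ converges. Then $F$ converges locally uniformly and $I$ converges in operator norm. Since $|I(z^k)|\le CR^k$, the matrix $\Omega$ converges as well. By (1.1), Lyapunov's central limit theorem applies to $\sqrt L\,I(\widehat F-F)$. Furthermore $\|\widehat I-I\|=O(\Delta)$ and $L^{-1}\sum_lR^{2Z_l}=O_p(1)$. With Chebyshev's inequality this gives $\widehat\Omega-\Omega\to0$ in probability.

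It remains to show that the limit of $\Omega$ is non-singular. From now on all symbols refer to the limit, so that

$$\Omega=\int\operatorname{Cov}_{B+rP}\big(I(z^Z)\big)\,G(dr).$$

Suppose that $u^\top\Omega u=0$. Since $\bar\lambda[1]\ge\eta$, the count law for $B+rP$ charges every non-negative integer, for all $r$ in a set of positive $G$-measure. So $u^\top I(z^k)$ does not depend on $k$. Consequently $u^\top I(\Phi)=0$ whenever $\Phi(1)=0$.

Let $W\in\Pi$ have degree below $2m$, and put

$$\theta_s=\big(B+s(W-W[m]P),\ P\big).$$

By (4.4), $M(e^{sW}F,\theta_s)=0$ and $T(e^{sW}F,\theta_s)=\bar\lambda+sW$. Differentiating both identities at $s=0$ gives $I(WF)=W$. Since $WF$ vanishes at $1$, we get $u^\top W=0$ for all such $W$. Hence $u=0$. ∎

## References

[1] Abhyankar, S. S. and Moh, T. T. (1975). Embeddings of the line in the plane. *J. Reine Angew. Math.* **276**, 148–166.

[2] Amarasingham, A., Geman, S. and Harrison, M. T. (2015). Ambiguity and nonidentifiability in the statistical analysis of neural codes. *Proc. Natl. Acad. Sci. USA* **112**, 6455–6460.

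[3] Amarasingham, A., Harrison, M. T., Hatsopoulos, N. G. and Geman, S. (2012). Conditional modeling and the jitter method of spike resampling. *J. Neurophysiol.* **107**, 517–531.

[4] Belomestny, D., Morozova, E. and Panov, V. (2024). Decompounding under general mixing distributions. arXiv:2405.05419.

[5] Bøgsted, M. and Pitts, S. M. (2010). Decompounding random sums: a nonparametric approach. *Ann. Inst. Statist. Math.* **62**, 855–872.

[6] Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

[7] Brody, C. D. (1999). Correlations without synchrony. *Neural Computation* **11**, 1537–1551.

[8] Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* **31**, 1054–1074.

[9] Coca, A. J. (2018). Efficient nonparametric inference for discretely observed compound Poisson processes. *Probab. Theory Related Fields* **170**, 475–523.

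[10] Comte, F., Duval, C., Genon-Catalot, V. and Kappus, J. (2015). Estimation of the jump size density in a mixed compound Poisson process. *Scand. J. Statist.* **42**, 1023–1044.

[11] Ehm, W., Staude, B. and Rotter, S. (2007). Decomposition of neuronal assembly activity via empirical de-Poissonization. *Electron. J. Statist.* **1**, 473–495.

[12] Flatto, L. (1969). A theorem on level curves of harmonic functions. *J. London Math. Soc.* (2) **1**, 470–472.

[13] Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029–1054.

[14] Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25**, 917–928.

[15] Hörmander, L. (1990). *The analysis of linear partial differential operators I, 2nd ed.* Springer, Berlin.

[16] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

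[17] Levin, B. Ya. (1996). *Lectures on entire functions.* American Mathematical Society, Providence.

[18] Lysenko, S. A. (1996). On the functional equation $f(p(z))=g(q(z))$, where $p,q$ are "generalized" polynomials and $f,g$ are meromorphic functions. arXiv:math/9606217.

[19] Staude, B., Grün, S. and Rotter, S. (2010). Higher-order correlations in non-stationary parallel spike trains: statistical modeling and inference. *Front. Comput. Neurosci.* **4**, 16.

[20] Staude, B., Rotter, S. and Grün, S. (2010). CuBIC: cumulant based inference of higher-order correlations in massively parallel spike trains. *J. Comput. Neurosci.* **29**, 327–350.

[21] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.
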